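# On the Equivalence of the Pólya and Putinar Bounds for Forms on the Simplex: A Proof by One Substitution

Claude

*Autonomous unpublished manuscript*

The minimum of a form on the standard simplex is also the minimum of an even form on the unit sphere. It can be bounded from below either by multiplying by powers of $\|x\|^2$, following Pólya, or by computing modulo the equation of the sphere, following Schmüdgen and Putinar. De Klerk, Laurent and Parrilo proved that the two constructions agree at every level, in both their linear and their semidefinite versions. We give a simpler proof: homogenize the certificate using a symmetric matrix as the extra variable, and read off one entry.

## 1 Introduction

### 1.1 Two ways of certifying a lower bound

Let $p$ be a real form of degree $d$ in $n$ variables. We are interested in lower bounds for

$$p_{\min}:=\min_{x\in\Delta}p(x),\qquad \Delta:=\Big\{x\in\mathbb R^n_+ \;\Big|\; \sum_{i=1}^n x_i=1\Big\}.$$

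Squaring the coordinates maps the unit sphere $S$ onto $\Delta$. Hence $p_{\min}$ is also the minimum over $S$ of $\tilde p(x):=p(x_1^2,\dots,x_n^2)$. For an integer $r\ge0$, each of the following conditions certifies that $t\le p_{\min}$:

$$\big(\tilde p-t\|x\|^{2d}\big)\|x\|^{2r}\in\mathbb R^+[X],\tag{1}$$

$$\big(\tilde p-t\|x\|^{2d}\big)\|x\|^{2r}\in\Sigma^2,\tag{2}$$

$$\tilde p-t\in\mathbb R^+_{ev,2(r+d)}[X]+(1-\|x\|^2)\,\mathbb R[X],\tag{3}$$

$$\tilde p-t\in\Sigma^2_{2(r+d)}+(1-\|x\|^2)\,\mathbb R[X].\tag{4}$$

The notation is explained in Section 1.2. The first two conditions define the linear and semidefinite bounds

$$p_L^{(r)}:=\sup\{t\mid (1)\text{ holds}\},\qquad p^{(r)}:=\sup\{t\mid (2)\text{ holds}\}.$$

The conditions originate in two classical results, which we recall for context only.

**Theorem 1 (Pólya [10]).** *If a form $f$ is positive on $\Delta$, then $(x_1+\dots+x_n)^r f$ has nonnegative coefficients for some $r\ge0$.*

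**Theorem 2 (Schmüdgen [12], Putinar [11], in the case of the sphere).** *If a polynomial $f$ is positive on $S$, then $f\in\Sigma^2+(1-\|x\|^2)\mathbb R[X]$.*

Certificates with a multiplier, as in (1) and (2), were applied to copositive matrices by Parrilo [9] and to the stability number of a graph by de Klerk and Pasechnik [4]. Condition (4) gives the hierarchy of Lasserre [6] on the sphere. The subject of this note is the following link between the two approaches.

**Theorem 3 (de Klerk, Laurent and Parrilo [3]).** *For every form $p$ of degree $d$ and every integer $r\ge0$, we have $p_L^{(r)}\le p^{(r)}\le p_{\min}$ and*

$$p_L^{(r)}=\sup\{t\mid (3)\text{ holds}\},\qquad p^{(r)}=\sup\{t\mid (4)\text{ holds}\}.$$

The underlying equivalence of certificates has since been used in the study of copositive matrices by Laurent and Vargas [7] and by Schweighofer and Vargas [14].

The work lies in passing from (4) to (2). The proof in [3] substitutes $x/\|x\|$ for $x$, and must then remove the odd powers of $\|x\|$. It reduces to a sum of squares whose terms all have even degree, splits each polynomial being squared according to parity, and shows that the mixed products cancel. It then checks that each remaining piece is a polynomial or $\|x\|$ times a polynomial. A separate lemma deals with the constant $t$.

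The shortest version of this argument that we know is that of Schulze [13, proof of Proposition 3.9], which is written for sums of squares and does not track degrees. He homogenizes the certificate with a new variable $z$ and writes each square as $(f_1+zf_2)^2$, with $f_1,f_2$ even in $z$. He then discards the mixed products by parity and replaces $z^2$ by $\|x\|^2$. The same elimination can be done by averaging over $\pm z$, as Kunisky and Yu [5] do for a slack variable.

Like Schulze, we homogenize the whole certificate. Our contribution is to use, in place of $z$, a symmetric matrix of linear forms whose square acts as $\|x\|^2$ on one vector. Odd powers of this matrix have polynomial entries, so they need not be removed. The splitting of the squares and the cancellation of mixed products both disappear. They are replaced by the fact that *a diagonal entry of the square of a symmetric matrix is a sum of squares*. A single identity handles both cones, the constant $t$ and the exact level $r$.

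The matrix itself is well known from the semidefinite description of the Euclidean ball; see Ben-Tal and Nemirovski [1]. Related ideas appear in work on determinantal representations. Hanselka and Kummer [2, Lemma 9.5] use symmetric matrix square roots of sums of squares, obtained from Clifford algebras. Netzer, Plaumann and Thom [8, Theorem 1.6] obtain sums of squares from powers of a symmetric matrix of linear forms. We have not seen such a substitution used to prove Theorem 3.

Section 2 contains the complete proof and uses no outside results. Section 3 records what the same computation gives for some other hypersurfaces.

### 1.2 Notation

We keep the symbols of [3]. Thus $\mathbb R[X]=\mathbb R[x_1,\dots,x_n]$, and $x^\alpha=x_1^{\alpha_1}\cdots x_n^{\alpha_n}$ is a monomial of degree $|\alpha|=\sum_i\alpha_i$. The zero polynomial has degree $-\infty$. A polynomial is *even* if it involves only monomials $x^{2\alpha}$. For a vector $w$ of polynomials, we put $\|w\|^2:=\sum_i w_i^2$.

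The polynomials with nonnegative coefficients form the cone $\mathbb R^+[X]$, the even ones among them form $\mathbb R^+_{ev}[X]$, and the sums of squares form $\Sigma^2$. A subscript $k$ restricts a cone to its members of degree at most $k$. If $\sum_j g_j^2$ has degree at most $2m$, then every $g_j$ has degree at most $m$, because squares of real leading forms cannot cancel.

## 2 Homogenizing with a Matrix Turns One Certificate into the Other

As in [3], we work with an arbitrary form of even degree. Regard $x$ as a column vector, and define a matrix and a vector of size $n+1$ by

$$A:=\begin{pmatrix}0&x^T\\ x&0\end{pmatrix},\qquad e:=\begin{pmatrix}1\\0\end{pmatrix}.$$

Then $A$ is symmetric and $Ae=\binom{0}{x}$, so that

$$A^2e=\|x\|^2e.\tag{5}$$

For a polynomial $f=\sum_\alpha f_\alpha x^\alpha$ of degree at most $k$, let

$$f^{[k]}:=\sum_\alpha f_\alpha x^\alpha A^{k-|\alpha|}$$

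be its homogenization to degree $k$, with $A$ as the extra variable. This is a symmetric matrix with entries in $\mathbb R[X]$. It depends linearly on $f$. Moreover, $(fg)^{[k+l]}=f^{[k]}g^{[l]}$ whenever $\deg f\le k$ and $\deg g\le l$, as one sees on monomials.

**Proposition 1.** *Let $q$ be a form of degree $2d$, let $t\in\mathbb R$, let $r\ge0$ be an integer, and put $m:=r+d$. If $\mathcal C$ is one of the cones $\Sigma^2$ and $\mathbb R^+_{ev}[X]$, then*

$$F:=\big(q-t\|x\|^{2d}\big)\|x\|^{2r}\in\mathcal C\quad\Longleftrightarrow\quad q-t\in\mathcal C_{2m}+(1-\|x\|^2)\,\mathbb R[X].$$

*Proof.* The implication from left to right holds because $\deg F\le 2m$ and $F\equiv q-t$ modulo $1-\|x\|^2$.

Conversely, let $q-t=s+u\,(1-\|x\|^2)$ with $s\in\mathcal C_{2m}$ and $u\in\mathbb R[X]$. Comparing degrees gives $\deg u\le 2m-2$, so we can homogenize to degree $2m$:

$$qA^{2r}-tA^{2m}=s^{[2m]}+u^{[2m-2]}\big(A^2-\|x\|^2I\big).$$

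Multiply by $e^T$ on the left and by $e$ on the right. By (5), the left side becomes $F$ and the last term vanishes. Hence

$$F=e^Ts^{[2m]}e.\tag{6}$$

If $s=\sum_j g_j^2$, then $s^{[2m]}=\sum_j\big(g_j^{[m]}\big)^2$. Since each $g_j^{[m]}$ is symmetric, (6) reads

$$F=\sum_j\big\|g_j^{[m]}e\big\|^2\in\Sigma^2.$$

If $s=\sum_\alpha c_\alpha x^{2\alpha}$ with all $c_\alpha\ge0$, then (5) and (6) give

$$F=\sum_\alpha c_\alpha x^{2\alpha}\|x\|^{2(m-|\alpha|)}\in\mathbb R^+_{ev}[X].\qquad\blacksquare$$

This yields the general form of the result, [3, Theorem 4]. We use the convention $\sup\emptyset=-\infty$.

**Theorem 4.** *Let $q$ be a form of degree $2d$ with minimum $q_{\min}$ on $S$, and let $r\ge0$ be an integer. Then*

$$\begin{aligned}
q_L^{(r)}&:=\sup\big\{t\;\big|\;(q-t\|x\|^{2d})\|x\|^{2r}\in\mathbb R^+_{ev}[X]\big\}\\
&\phantom{:}=\sup\big\{t\;\big|\;q-t\in\mathbb R^+_{ev,2(r+d)}[X]+(1-\|x\|^2)\mathbb R[X]\big\},\\[4pt]
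q^{(r)}&:=\sup\big\{t\;\big|\;(q-t\|x\|^{2d})\|x\|^{2r}\in\Sigma^2\big\}\\
&\phantom{:}=\sup\big\{t\;\big|\;q-t\in\Sigma^2_{2(r+d)}+(1-\|x\|^2)\mathbb R[X]\big\},
\end{aligned}$$

*and $q_L^{(r)}\le q^{(r)}\le q_{\min}$. In each pair, the two programs have the same feasible values of $t$, and hence the same maximizers.*

*Proof.* The feasible sets agree by Proposition 1. The first inequality holds because $c\,x^{2\alpha}=(\sqrt c\,x^\alpha)^2$ for $c\ge0$. The second holds because $q-t\ge0$ on $S$ for every feasible $t$. ∎

*Proof of Theorem 3.* Apply Theorem 4 to $q=\tilde p$, for which $q_{\min}=p_{\min}$. The polynomial in (1) is even, so it lies in $\mathbb R^+[X]$ exactly when it lies in $\mathbb R^+_{ev}[X]$. ∎

## 3 Other Hypersurfaces

The earlier arguments rely on the invariance of $1-\|x\|^2$ under $x\mapsto-x$. The computation above needs only a symmetric matrix and a relation such as (5), so the passage from (4) to (2) has an analogue for some equations without that invariance.

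**Proposition 2.** *Let $B$ be a symmetric $N\times N$ matrix of real linear forms, and define $f^{[k]}$ with $B$ in place of $A$. Suppose that $v\in\mathbb R^N$ and a polynomial $h$ of degree exactly $k$ satisfy $h^{[k]}v=0$. With $q,t,r,m$ as in Proposition 1,*

$$q-t\in\Sigma^2_{2m}+h\,\mathbb R[X]\quad\Longrightarrow\quad q\,\|B^rv\|^2-t\,\|B^mv\|^2\in\Sigma^2.$$

*Proof.* Write $q-t=\sum_j g_j^2+uh$ with $\deg g_j\le m$, so that $\deg u\le2m-k$. Homogenize to degree $2m$, and multiply by $v^T$ on the left and by $v$ on the right. This gives

$$q\,\|B^rv\|^2-t\,\|B^mv\|^2=\sum_j\big\|g_j^{[m]}v\big\|^2.\qquad\blacksquare$$

For example, suppose that $h=\det(I-B)$ has degree $N$. Its ordinary homogenization is the characteristic polynomial $\det(zI-B)$. Thus $h^{[N]}=0$ by the Cayley–Hamilton theorem, and any $v$ may be used. For $N=1$ and $B=\sum_i x_i$, we recover the familiar homogenization on the hyperplane $\sum_i x_i=1$; see [7, Lemma 3.4]. In this sense, the matrix $A$ lets us treat the sphere exactly as one treats a hyperplane.

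## 4 Conclusion

The proof also tells us how to compute the converted certificate. If $g$ has homogeneous components $g_{(0)},\dots,g_{(m)}$, then $g^{[m]}e$ is the last vector $w_m$ in Horner's scheme

$$w_0=g_{(0)}e,\qquad w_i=Aw_{i-1}+g_{(i)}e\quad(1\le i\le m).$$

Each square in (4) therefore produces at most $n+1$ squares in (2). Only additions and multiplications by variables occur, so rational coefficients stay rational.

Expanding the powers of $A$ shows that $g^{[m]}e=(\varphi,\psi x_1,\dots,\psi x_n)^T$, where $\varphi$ and $\psi$ are the polynomials that de Klerk, Laurent and Parrilo obtain by splitting $g$ according to parity. The resulting certificate is thus theirs. The simplification is that identity (6) produces and verifies it in one step, without introducing $\varphi$ and $\psi$.
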